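\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}

\renewcommand{\Re}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\lmin}{\lambda^+_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{example}[Thm]{Example}

\begin{document}

\title{A Sharp Perron--Frobenius Theorem\\ for Positive Biquadratic Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
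Cui and Qi stated a max-min formula for the largest M$^+$-eigenvalue and a min-max formula for the smallest M$^+$-eigenvalue of an irreducible nonnegative biquadratic tensor. We show that the second formula fails even for positive tensors of rank one, and we identify the quantity that it computes. We then prove a two-sided theorem with a modified min-max function. If a positive biquadratic tensor has cross ratio $\theta\le 9$, then it has exactly one nonnegative M-eigenpair, the max-min and the modified min-max both equal its M-spectral radius, and the Collatz method converges from every nonnegative starting pair. The constant $9$ is optimal for each of these conclusions in all dimensions $m,n\ge2$. The proof rests on a Birkhoff--Hopf inequality with the best constant $3(\sqrt\theta-1)/(\sqrt\theta+3)$; the earlier bound in terms of $\theta$ gives uniqueness only for $\theta<4$. For $m,n\ge3$, we also give positive tensors on which the Collatz method does not converge.

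\medskip
\noindent\textbf{Key words.} Biquadratic tensors, M$^+$-eigenvalues, cross ratio, min-max characterization, Birkhoff--Hopf inequality, Collatz method.

\medskip
\noindent\textbf{AMS subject classifications.} 15A18, 15A69, 47H07, 47H09.
\end{abstract}

\section{Introduction}

Let $m,n\ge2$ and write $[n]=\{1,\dots,n\}$. A {\bf biquadratic tensor} is an array $\A=(a_{ijkl})\in\Re^{m\times n\times m\times n}$. It defines the form
\[
f(\x,\y)=\sum_{i,k\in[m]}\ \sum_{j,l\in[n]}a_{ijkl}x_iy_jx_ky_l .
\]
The critical values of $f$ on the product of the two unit spheres are the {\bf M-eigenvalues} of $\A$. Let $NBQ(m,n)$ be the set of nonnegative biquadratic tensors. For such a tensor, a critical value taken at a nonnegative critical pair $(\x,\y)$ is an {\bf M$^+$-eigenvalue}, and one taken at a positive critical pair is an {\bf M$^{++}$-eigenvalue}.

M-eigenvalues go back to the work of Qi, Dai and Han \cite{QDH09} on strong ellipticity, and were defined without symmetry assumptions in \cite{QC25}. An example in \cite{DLQY20} shows that a positive tensor can have several M$^+$-eigenvalues. In 2025, Cui and Qi \cite{CQ25} proved a weak Perron--Frobenius theorem in this setting. They introduced a min-max value $\rho_*$ and a max-min value $\rho^*$ of Collatz type, and stated in \cite[Theorem 4.8]{CQ25} that
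\begin{equation}\label{CQ}
\rho_*=\lmin(\A)\qquad\text{and}\qquad \rho^*=\lmax(\A)=\rho_M(\A)
\end{equation}
for every irreducible $\A\in NBQ(m,n)$. Here $\lmin(\A)$ is the smallest M$^+$-eigenvalue, $\lmax(\A)$ is the largest M-eigenvalue, and $\rho_M(\A)$ is the largest modulus of an M-eigenvalue. Qi, Cui and Xu \cite{QCX25} extended the second formula to all nonnegative tensors. Cui and Qi also proved that the M$^+$-eigenvalue is unique for Kronecker products of irreducible nonnegative symmetric matrices. They asked for further uniqueness conditions, for stronger results on positive tensors, and whether their Collatz method converges.

The closest earlier result on these questions is the multilinear Birkhoff--Hopf theorem of Gautier and Tudisco \cite{GT19}. For a positive tensor with cross ratio $\theta$ (Definition \ref{def:theta}), Theorem 3.4 and Lemma 5.1 of \cite{GT19} bound the Lipschitz constant of one Collatz step in the Hilbert metric by $3(\sqrt\theta-1)/(\sqrt\theta+1)$. This gives uniqueness and convergence for $\theta<4$. In this paper, we find the best constant and the exact range of $\theta$, and we obtain a valid min-max formula on that range.

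The next section fixes the notation. In Section 3, we show that the first formula in \eqref{CQ} is false: the ratio $\rho_*/\lmin(\A)$ can be arbitrarily small for positive tensors of rank one. For every irreducible $\A$, we prove that $\rho_*$ is instead the minimum of $\lmin(\B)$ over all $\B\ge\A$.

In Section 4, we lower the Lipschitz constant to $3(\sqrt\theta-1)/(\sqrt\theta+3)$. Section 5 contains the main results. By Theorem \ref{thm:main}, a positive tensor with $\theta\le9$ has a unique nonnegative M-eigenpair, and $\rho_M(\A)$ has a min-max characterization in addition to the max-min one. By Theorem \ref{thm:sharp}, this fails for some tensor of each cross ratio $\theta>9$, in all dimensions. Moreover, on the tensors of such a cross ratio, $\lmin$ is not the infimum of any family of continuous functions, so no other continuous choice of the min-max function can help.

In Section 6, we show that $\theta\le 9$ is also the exact range in which the Collatz method is guaranteed to find $\rho_M(\A)$. For $m,n\ge3$, we answer the general convergence question of \cite{CQ25} in the negative. Section 7 contains final remarks.

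\section{M$^+$-Eigenvalues and the Cross Ratio}

Replacing $a_{ijkl}$ by $\frac14(a_{ijkl}+a_{kjil}+a_{ilkj}+a_{klij})$ does not change $f$. We therefore assume that $\A$ is symmetric, i.e., $a_{ijkl}=a_{kjil}=a_{ilkj}$. For a nonsymmetric tensor, all hypotheses below refer to its symmetrization. Put
\[
g_i=\frac12\frac{\partial f}{\partial x_i}=\sum_{j,k,l}a_{ijkl}y_jx_ky_l,\qquad
h_j=\frac12\frac{\partial f}{\partial y_j}=\sum_{i,k,l}a_{ijkl}x_ix_ky_l .
\]
Then $\x^\top\vg=\y^\top\vh=f(\x,\y)$. An M-eigenpair with M-eigenvalue $\lambda$ is a pair of unit vectors with $\vg=\lambda\x$ and $\vh=\lambda\y$. As in \cite{CQ25}, $\A\in NBQ(m,n)$ is irreducible if all the matrices $(a_{ijkj})_{i,k}$, $j\in[n]$, and $(a_{ijil})_{j,l}$, $i\in[m]$, are irreducible. Positive tensors are irreducible.

Let $S_+$ and $S_{++}$ be the sets of nonnegative and of positive pairs $\z=(\x,\y)$ of unit vectors. On $S_{++}$, define
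\[
v=\min_{i,j}\Big\{\frac{g_i}{x_i},\frac{h_j}{y_j}\Big\},\qquad
u=\max_{i,j}\Big\{\frac{g_i}{x_i},\frac{h_j}{y_j}\Big\},\qquad
\rho^*=\sup_{S_{++}}v,\qquad \rho_*=\inf_{S_{++}}u .
\]
The number $f$ is a weighted mean of the ratios $g_i/x_i$, and also of the ratios $h_j/y_j$. Hence $v\le f\le u$. We use the following results from \cite[Theorems 3.5, 3.7 and 4.8]{CQ25}.

\begin{Thm}\label{thm:weak}
Let $\A\in NBQ(m,n)$. Then $\rho_M(\A)=\lmax(\A)$ is the maximum of $f$ over pairs of unit vectors, and it is an M$^+$-eigenvalue. If $\A$ is irreducible, then every nonnegative M-eigenpair is positive, and $\rho^*=\lmax(\A)$.
\end{Thm}

The last assertion follows from the others and $v\le f$, so it is not affected by the examples of Section 3. The next quantity is the largest of the cross ratios in \cite[(5.3)]{GT19}.

\begin{Def}\label{def:theta}
The cross ratio $\theta(\B)$ of a positive fourth order array $\B$ is the least $\theta$ such that
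\begin{equation}\label{cross}
b_I\,b_J\le\theta\, b_{I'}\,b_{J'}
\end{equation}
whenever the index quadruples $I',J'$ arise from $I,J$ by exchanging their entries in one of the four positions.
\end{Def}

In other words, the entrywise quotient of two parallel slices varies by a factor of at most $\theta$. Rank-one tensors have $\theta=1$. If the largest entry is at most three times the smallest, then $\theta\le9$.

\begin{Lem}\label{lem:slices}
The cross ratio does not change if slices are repeated or multiplied by positive numbers. It does not increase if the slices in one mode are replaced by nonzero nonnegative combinations of them.
\end{Lem}
\begin{proof}
The first claim is clear from \eqref{cross}. For the second, multiply \eqref{cross} by the two combination coefficients that belong to $I$ and $J$, and sum. An exchange of entries either leaves these two coefficients in place or exchanges them, so the sum is \eqref{cross} for the new array.
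\end{proof}

For positive $\A$, the Collatz map is the continuous map
\[
\Phi:S_+\to S_{++},\qquad \Phi(\x,\y)=\big(\vg/\|\vg\|,\ \vh/\|\vh\|\big).
\]
Since $\x^\top\vg=\y^\top\vh>0$, its fixed points are exactly the nonnegative M-eigenpairs. We equip $S_{++}$ with the metric
\[
d(\z,\z')=\max\{d_H(\x,\x'),d_H(\y,\y')\},\qquad
d_H(\x,\x')=\max_{i,k}\log\frac{x_ix'_k}{x_kx'_i},
\]
which induces the usual topology. Here $d_H$ is the Hilbert projective metric.

\section{The Min-Max Value $\rho_*$}

We begin with a counterexample to the first formula in \eqref{CQ}.

\begin{example}
Let $m=n=6$ and let all entries of $\A$ be $1$. Then $\vg$ and $\vh$ are multiples of the all-ones vector, so the only M$^+$-eigenvalue is $36$. At $\x=\y=(7,1,1,1,1,1)^\top/\sqrt{54}$, we have $u=12^3/54=32$. Thus $\rho_*\le32<\lmin(\A)$.
\end{example}

The gap in the argument of \cite{CQ25} is that $\lmin(\A)$ need not be a lower bound for $f$ on $S_+$, whereas $\lmax(\A)$ is an upper bound. The error can be arbitrarily large.

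\begin{Prop}\label{prop:false}
For all $m,n\ge2$ and $0<\epsilon<1$, there is a positive rank-one tensor $\A\in NBQ(m,n)$ whose only M$^+$-eigenvalue is $1$ and for which $\rho_*\le8\epsilon^2$.
\end{Prop}
\begin{proof}
Take positive unit vectors $\vp=(c,\dots,c,\epsilon)^\top$ and $\x=(\epsilon c,\dots,\epsilon c,x_m)^\top$ in $\Re^m$. Then $x_m^2=1-\epsilon^2+\epsilon^4\ge\epsilon^4$, so $p_i/x_i\le1/\epsilon$ for all $i$. Also $\vp^\top\x\le2\epsilon$. Choose $\vq,\y\in\Re^n$ in the same way, and let $a_{ijkl}=p_iq_jp_kq_l$. Then
\[
\vg=(\vp^\top\x)(\vq^\top\y)^2\vp,\qquad \vh=(\vp^\top\x)^2(\vq^\top\y)\vq ,
\]
so $u(\x,\y)\le8\epsilon^2$. The same formulas show that $(\vp,\vq)$ is the only nonnegative M-eigenpair, and its M-eigenvalue is $1$.
\end{proof}

The following theorem gives the correct value of $\rho_*$. A tensor is diagonal if only its entries $d_{ijij}$ can be nonzero, and inequalities between tensors are entrywise.

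\begin{Thm}\label{thm:envelope}
Let $\A\in NBQ(m,n)$. Then $\rho_*$ is the infimum of the M$^{++}$-eigenvalues of all tensors $\B\ge\A$. If $\A$ is irreducible, then
\[
\rho_*=\min_{\B\ge\A}\lmin(\B),
\]
and the minimum is attained with $\B-\A$ diagonal.
\end{Thm}
\begin{proof}
If $\B\ge\A$ has a positive M-eigenpair $\z$ with M-eigenvalue $\lambda$, then the function $u$ of $\A$ satisfies $u(\z)\le\lambda$. Hence $\rho_*\le\lambda$.

Conversely, let $\z\in S_{++}$ and $\lambda=u(\z)$. The numbers $r_i=\lambda x_i^2-x_ig_i$ and $s_j=\lambda y_j^2-y_jh_j$ are nonnegative, and both families have the sum $\gamma=\lambda-f(\z)$. Let $\D=0$ if $\gamma=0$. Otherwise, let $\D$ be diagonal with $d_{ijij}=r_is_j/(\gamma x_i^2y_j^2)$. Adding $\D$ to $\A$ increases $x_ig_i$ by $r_i$ and $y_jh_j$ by $s_j$. Thus $\z$ is an M-eigenpair of $\A+\D$ with M-eigenvalue $u(\z)$. This proves the first claim.

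Now let $\A$ be irreducible. Then so is every $\B\ge\A$, and the M$^+$-eigenvalues of $\B$ are M$^{++}$-eigenvalues. It remains to show that $u$ attains its infimum. A minimizing sequence has a limit point $(\x,\y)\in S_+$, at which $\vg\le\rho_*\x$ and $\vh\le\rho_*\y$. Choose $j$ with $y_j>0$. If $x_i=0$, then $g_i=0$, so $a_{ijkj}=0$ for every $k$ with $x_k>0$. By irreducibility, $\x$ must be positive. The same holds for $\y$, and so $u(\x,\y)=\rho_*$.
\end{proof}

Thus the first formula in \eqref{CQ} holds for an irreducible $\A$ if and only if no increase of its diagonal entries lowers $\lmin$.

\section{A Sharp Birkhoff--Hopf Inequality}

For $R\ge1$, put
\[
\kappa(R)=\frac{3(R-1)}{R+3}.
\]
The theorem of Birkhoff \cite{Bi57} and Hopf \cite{Ho63} says that a positive matrix with cross ratio $R^2$ contracts $d_H$ by the factor $(R-1)/(R+1)$. The bound from \cite{GT19} applies it to each of the three vector arguments of $\vg$ in turn. We treat the three arguments together. As in the elementary proof of the matrix theorem in \cite{EN95}, we reduce the problem to dimension two. What remains is the following inequality.

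For a nonzero $\alpha=(\alpha_0,\dots,\alpha_3)\ge0$, let $E(\alpha)=\sum_s s\alpha_s/\sum_s\alpha_s$.

\begin{Lem}\label{lem:scalar}
Let $R\ge1$ and $0<t\le1$. Suppose that $\alpha,\beta\in\Re^4$ are positive, that $R^{-1}\le\alpha_s/\beta_s\le R$ for all $s$, and that
\[
3\alpha_3\le Rt\alpha_2,\qquad 3t\beta_0\le R\beta_1 .
\]
If $t<1$, suppose also that $\alpha_2\le Rt\alpha_1$. Then $E(\alpha)-E(\beta)\le\kappa(R)$.
\end{Lem}
\begin{proof}
We may assume that $\alpha$ and $\beta$ are not proportional. Then $R>1$, and we can write $\alpha=R\pi+\omega$ and $\beta=\pi+R\omega$ with nonzero vectors $\pi,\omega\ge0$. Let $P=\sum_s\pi_s$, $Q=\sum_s\omega_s$ and $G=E(\pi)-E(\omega)$. We have
\[
E(\alpha)-E(\beta)=\frac{(R^2-1)PQ}{(RP+Q)(P+RQ)}\,G,
\]
so it suffices to prove
\[
G\le T:=\frac{3(RP+Q)(P+RQ)}{(R+1)(R+3)PQ}.
\]
Put $H=\pi_2+\pi_3$, $K=\omega_2+\omega_3$ and $p=Rt/(3+Rt)\le R/(R+3)$. By hypothesis, $\alpha_3\le p(\alpha_2+\alpha_3)$. Hence
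\begin{equation}\label{pi3}
\pi_3\le pH+pK/R .
\end{equation}

\emph{Case 1: $RP<pQ$.} Then $\zeta=Q/P>R+3$. From $E(\pi)\le2+\pi_3/P$, $E(\omega)\ge2K/Q$ and \eqref{pi3}, we get
\[
G\le2+p+\frac KQ\Big(\frac{p\zeta}R-2\Big)
\le\max\Big\{2+p,\ p+\frac{p\zeta}R\Big\}
\le\frac{\max\{3R+6,\ R+\zeta\}}{R+3}.
\]
On the other hand, $(R+3)T=3(R+\zeta)(R+\zeta^{-1})/(R+1)$. This is at least $R+\zeta$. It is also at least $3(R^2+1+R\zeta)/(R+1)\ge6R+3\ge3R+6$. Thus $G\le T$.

\emph{Case 2: $RP\ge pQ$.} Put $U=P-H$, $W=\omega_0$ and $V=Q-W$. By \eqref{pi3}, $E(\pi)\le1+(1+p)H/P+pK/(RP)$. Also $E(\omega)\ge1-W/Q+K/Q$. Therefore
\[
G\le G':=(1+p)\frac HP+\frac WQ .
\]
We have $\beta_0\ge RW$, $\beta_1\le U+RV$, $\alpha_1\le RU+V$ and $\alpha_2+\alpha_3\ge RH$. So the hypotheses give
\begin{align}
3tW&\le U+RV,\label{c1}\\
\xi:=\frac{3H}{t(3+Rt)}&\le RU+V\qquad\text{if }t<1.\label{c2}
\end{align}
We deduce $G'\le T$ from \eqref{c1} and \eqref{c2} alone. With $U,V,W,H$ fixed, increasing $t$ does not decrease $G'$ and does not increase $\xi$. Hence we may assume that $t=1$ or that equality holds in \eqref{c1}.

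Let $\delta=P-Q$ and $c=2Rt+3-R$. Use $(RP+Q)(P+RQ)=R\delta^2+(R+1)^2PQ$, and substitute $P=U+H$, $Q=V+W$ and $H=t\xi(3+Rt)/3$. This gives the identity
\[
3(R+3)PQ(T-G')=\frac{9R}{R+1}\delta^2+6RUW+9(R+1)UV-3tc\xi W+Rt\xi V\big(6-(3-R)t\big).
\]
We have $3tcW\le c(U+RV)$, because either \eqref{c1} is an equality, or $t=1$ and $c>0$. It follows that
\begin{equation}\label{budget}
3(R+3)PQ(T-G')\ge\frac92\delta^2+6RUW+18UV-T_1-T_2,
\end{equation}
where $T_1=c\xi U$ and $T_2=R(3-R)(1-t)^2\xi V$.

We first bound $T_1$. If $t\le\frac12$, then $c\le3$, and equality in \eqref{c1} gives $U\le\frac32W$. By \eqref{c2}, $T_1\le3RU^2+3UV\le\frac92RUW+3UV$. If $t>\frac12$, then $c\le3+Rt$ gives $c\xi\le3H/t\le6H$. As $H=\delta-U+V+W$, we obtain $T_1\le6U(\delta-U)+6UV+6UW$. In both cases,
\begin{equation}\label{T1}
T_1\le\frac32\delta^2+6RUW+6UV .
\end{equation}

Next we show that
\begin{equation}\label{T2}
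T_2\le\delta^2+12UV .
\end{equation}
This is clear if $R\ge3$ or $t=1$. Otherwise, let $Z=(1-t)V$. Since $R^2(3-R)\le4$ and $R(3-R)\le\frac94$, \eqref{c2} gives $T_2\le4UV+\frac94Z^2$. By \eqref{c2} and equality in \eqref{c1},
\begin{align*}
-\delta&\ge\Big(1-t+\frac{R(1-t^3)}{3t}\Big)V-\Big(1+Rt+\frac{R^2t^2}3-\frac1{3t}\Big)U\\
&\ge(R+1)Z-\frac{(R+1)(R+2)}3U,
\end{align*}
where we used $1+t+t^2\ge3t$ and $t\le1$. Hence $Z\le\frac12|\delta|+\frac53U$. As $Z\le V$,
\[
Z^2\le\frac12Z|\delta|+\frac53UV\le\frac12Z^2+\frac18\delta^2+\frac53UV .
\]
So $\frac94Z^2\le\frac9{16}\delta^2+\frac{15}2UV$, and \eqref{T2} follows.

By \eqref{T1} and \eqref{T2}, the right side of \eqref{budget} is nonnegative. Thus $G\le G'\le T$.
\end{proof}

\begin{Lem}\label{lem:binary}
Let $b(c,\sigma)$, with $c\in\{0,1\}$ and $\sigma\in\{0,1\}^3$, be a positive $2\times2\times2\times2$ array with cross ratio at most $R^2$, where $R\ge1$. Let $\alpha_s$ and $\beta_s$ be the sums of $b(1,\sigma)$ and of $b(0,\sigma)$, respectively, over all $\sigma$ with $\sigma_1+\sigma_2+\sigma_3=s$. Then $E(\alpha)-E(\beta)\le\kappa(R)$.
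\end{Lem}
\begin{proof}
After rescaling $b(1,\cdot)$, we have $R^{-1}\le b(1,\sigma)/b(0,\sigma)\le R$ for all $\sigma$, and so $R^{-1}\le\alpha_s/\beta_s\le R$. The cross ratio bound also gives $t_1,t_2,t_3>0$ with
\[
t_r/R\le b(c,\sigma+\e_r)/b(c,\sigma)\le Rt_r\qquad\text{whenever }\sigma_r=0 .
\]
Let $t_H\le t_A$ be the harmonic and arithmetic means of $t_1,t_2,t_3$. Exchanging $0$ and $1$ in all four indices replaces each $t_r$ by $1/t_r$ and preserves $E(\alpha)-E(\beta)$. So we may assume $t_H\le1$. Then $t=\min\{1,t_A\}$ lies in $[t_H,t_A]$, and
\[
\beta_1\ge\frac{\beta_0}R\sum_rt_r\ge\frac{3t\beta_0}R,\qquad
\alpha_2\ge\frac{\alpha_3}R\sum_r\frac1{t_r}\ge\frac{3\alpha_3}{Rt}.
\]
Put $\gamma_r=\sqrt{t_rb(1,\e_r)}$. For $r\ne s$, the entry $b(1,\e_r+\e_s)$ is at most $Rt_rb(1,\e_s)$ and at most $Rt_sb(1,\e_r)$, hence at most $R\gamma_r\gamma_s$. By the Cauchy--Schwarz inequality,
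\[
\alpha_2\le R\sum_{r<s}\gamma_r\gamma_s\le\frac R3\Big(\sum_r\gamma_r\Big)^2\le Rt_A\alpha_1 .
\]
If $t<1$, then $t=t_A$. Thus Lemma \ref{lem:scalar} applies.
\end{proof}

\begin{Thm}\label{thm:BH}
Suppose that $\A\in NBQ(m,n)$ is positive, and let $R=\sqrt{\theta(\A)}$. Then
\[
d(\Phi(\z),\Phi(\z'))\le\kappa(R)\,d(\z,\z')\qquad\text{for all }\z,\z'\in S_{++}.
\]
The inequality is strict if $R>1$ and $\z\ne\z'$.
\end{Thm}
\begin{proof}
Let $D=d(\z,\z')>0$. Up to positive multiples of $\x'$ and $\y'$, we can write $x'_k=x_ke^{D\phi_k}$ and $y'_j=y_je^{D\psi_j}$, where $\phi$ and $\psi$ have entries in $[0,1]$ and $\max\phi+\min\phi=\max\psi+\min\psi=1$. For $s\in\Re$, put $x_k(s)=x_ke^{s\phi_k}$ and $y_j(s)=y_je^{s\psi_j}$. Fix $i_0,i_1\in[m]$, and let
\[
L(s)=\log\frac{g_{i_1}(\x(s),\y(s))}{g_{i_0}(\x(s),\y(s))}.
\]
Write $\phi_k^{(1)}=\phi_k$ and $\phi_k^{(0)}=1-\phi_k$, and likewise for $\psi$. These four vectors are nonnegative and nonzero. By Lemma \ref{lem:slices}, for each $s$ the array
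\[
b(c,\sigma)=\sum_{j,k,l}a_{i_cjkl}\,y_j(s)x_k(s)y_l(s)\,\psi_j^{(\sigma_1)}\phi_k^{(\sigma_2)}\psi_l^{(\sigma_3)}
\]
has cross ratio at most $R^2$. The sum of $\psi_j^{(\sigma_1)}\phi_k^{(\sigma_2)}\psi_l^{(\sigma_3)}$ over $\sigma$ is $1$. With the weights $\sigma_1+\sigma_2+\sigma_3$, this sum becomes $\psi_j+\phi_k+\psi_l$. Hence, in the notation of Lemma \ref{lem:binary},
\[
L'(s)=E(\alpha)-E(\beta)\le\kappa(R).
\]
Thus $L(D)-L(0)\le\kappa(R)D$.

Suppose that equality holds and $R>1$. Then $L'=\kappa(R)>0$ on $[0,D]$, and hence on $\Re$, since $L$ is real analytic. But $L$ is bounded, because $g_{i_1}/g_{i_0}$ is a weighted mean of the quotients $a_{i_1jkl}/a_{i_0jkl}$. This is a contradiction.

The maximum of $L(D)-L(0)$ over $i_0,i_1$ is $d_H(\vg(\z),\vg(\z'))$. The argument for $\vh$ is the same.
\end{proof}

Real analyticity was used earlier by Lins \cite{Li21} to obtain uniqueness for nonexpansive maps. We show in Proposition \ref{prop:opt} that the constant $\kappa(R)$ cannot be lowered.

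\section{Strong Perron--Frobenius Theorem}

\subsection{Uniqueness and a two-sided characterization}

By Proposition \ref{prop:false}, the function $u$ has to be changed even when $\theta=1$. For positive $\A$ and $(\x,\y)\in S_{++}$, we define
\[
\hat u(\x,\y)=\max_{i\in[m],\,j\in[n]}\frac{g_ih_j}{x_iy_j\,f(\x,\y)} .
\]
Then $v\le f\le u\le\hat u$, and all four agree at a positive M-eigenpair.

\begin{Thm}\label{thm:main}
Suppose that $\A\in NBQ(m,n)$ is positive and $\theta(\A)\le9$. Then $\A$ has exactly one nonnegative M-eigenpair $\z^*=(\x^*,\y^*)$. This pair is positive, and
\begin{equation}\label{twosided}
\min_{S_{++}}\hat u=\lmin(\A)=\lmax(\A)=\rho_M(\A)=\max_{S_{++}}v .
\end{equation}
The minimum and the maximum are attained only at $\z^*$.
\end{Thm}
\begin{proof}
As $\kappa(R)\le1$ for $R\le3$, Theorem \ref{thm:BH} shows that $\Phi$ strictly decreases the distance between any two distinct points of $S_{++}$. By Edelstein's theorem \cite{Ed62}, a self-map of a compact metric space with this property has a unique fixed point, and every orbit converges to it. We apply this to the compact invariant set $\Phi(S_+)\subset S_{++}$, which contains all fixed points of $\Phi$. This gives $\z^*$. The two middle equalities in \eqref{twosided} now follow from Theorem \ref{thm:weak}.

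We have $v\le f\le\lmax(\A)$. If $v(\z)=\lmax(\A)$, then $\z$ maximizes $f$, so $\z=\z^*$. Also $v(\z^*)=\hat u(\z^*)=\lmax(\A)$.

It remains to bound $\hat u$ from below. Fix $\z=(\x,\y)\in S_{++}$, and put
\[
\lambda=f(\z),\qquad p_i=\frac{g_i}{\lambda x_i},\qquad q_j=\frac{h_j}{\lambda y_j},\qquad
b_{ijkl}=\frac{a_{ijkl}}{\sqrt{p_iq_jp_kq_l}} .
\]
The vectors $\tilde\x=(\sqrt{p_i}\,x_i)$ and $\tilde\y=(\sqrt{q_j}\,y_j)$ are unit vectors, and
\[
\sum_{j,k,l}b_{ijkl}\tilde y_j\tilde x_k\tilde y_l=\frac{g_i}{\sqrt{p_i}}=\lambda\tilde x_i,\qquad
\sum_{i,k,l}b_{ijkl}\tilde x_i\tilde x_k\tilde y_l=\frac{h_j}{\sqrt{q_j}}=\lambda\tilde y_j .
\]
So $\lambda$ is an M$^+$-eigenvalue of $\B$. By Lemma \ref{lem:slices}, $\theta(\B)\le9$, and the part already proved gives $\lambda=\lmax(\B)$. Evaluating the form of $\B$ at $(\sqrt{p_i}\,x_i^*)$ and $(\sqrt{q_j}\,y^*_j)$, we obtain
\[
\lmax(\A)=f(\z^*)\le\lambda\sum_ip_i(x_i^*)^2\sum_jq_j(y_j^*)^2\le\lambda\max_ip_i\max_jq_j=\hat u(\z).
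\]
Since $\z^*$ is positive, equality forces $p_i$ and $q_j$ to be independent of $i$ and $j$. Then $\Phi(\z)=\z$, so $\z=\z^*$.
\end{proof}

\subsection{Optimality of the constants}

For $R\ge1$ and $t>0$, define $\C_{R,t}\in NBQ(2,2)$ by
\[
c_{ijkl}=t^sR^{|s-2|},\qquad s=i+j+k+l-4 .
\]
Raising one index multiplies an entry by $tR$ or by $t/R$, and both factors occur. Hence $\theta(\C_{R,t})=R^2$.

We extend this tensor to any $m,n\ge2$. Let $P_m$ be the $2\times m$ matrix with rows $(1,0,\dots,0)$ and $(0,1,\dots,1)/\sqrt{m-1}$, and use the form $f(P_m\x,P_n\y)$. By Lemma \ref{lem:slices}, the cross ratio is unchanged. The new $\vg$ and $\vh$ are $P_m^\top\vg(P_m\x,P_n\y)$ and $P_n^\top\vh(P_m\x,P_n\y)$. We have $P_mP_m^\top=I$, and $P_m^\top$ preserves $d_H$. So the image of the new Collatz map lies in an isometric copy of the set $S_{++}$ for $m=n=2$, on which it acts as the old one. In particular, the M$^+$-eigenvalues are the same, and attracting fixed points remain attracting. It therefore suffices to study $m=n=2$.

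Let $\x$ and $\y$ be proportional to $(1,X/t)^\top$ and $(1,Y/t)^\top$, with $X,Y>0$. In these coordinates,
\[
\Phi(X,Y)=t^2\left(\frac{N(X,Y)}{M(X,Y)},\ \frac{N(Y,X)}{M(Y,X)}\right),
\]
where
\begin{align*}
M(X,Y)&=R^2+R(X+2Y)+(2XY+Y^2)+RXY^2,\\
N(X,Y)&=R+(X+2Y)+R(2XY+Y^2)+R^2XY^2 .
\end{align*}
Subtracting the fixed point equations $XM(X,Y)=t^2N(X,Y)$ and $YM(Y,X)=t^2N(Y,X)$ gives
\[
(X-Y)\big[(R+X)(R+Y)+t^2(1+RX)(1+RY)\big]=0 .
\]
Thus $X=Y$ at every fixed point. From now on, write
\[
M=R^2+3RX+3X^2+RX^3,\qquad N=R+3X+3RX^2+R^2X^3,\qquad \Psi(X)=XM/N .
\]
The nonnegative M-eigenpairs correspond to the positive solutions of $\Psi(X)=t^2$.

On the line $X=Y$, the $Y$-derivatives of $M(X,Y)$ and $N(X,Y)$ are twice their $X$-derivatives. So the Jacobian of $\Phi$ at a fixed point is $\frac\mu3\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$, with eigenvalues $\mu$ and $-\mu/3$, where
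\begin{equation}\label{mu}
\mu=\mu(X)=1-\frac{X\Psi'(X)}{\Psi(X)}=\frac{3(R^2-1)X^2\big(2R+(R^2+3)X+2RX^2\big)}{MN}\ge0 .
\end{equation}
At $X=1$, we have $M=N=(R+1)(R+3)$. Hence $\Psi(1)=1$ and $\mu(1)=\kappa(R)$.

\begin{Prop}\label{prop:opt}
For all $m,n\ge2$ and $R\ge1$, the constant $\kappa(R)$ in Theorem \ref{thm:BH} is the smallest one valid for all positive tensors of cross ratio $R^2$.
\end{Prop}
\begin{proof}
For $\C_{R,1}$, the point $\z^*$ with $X=Y=1$ is fixed. If $\z$ has coordinates $(X,X)$, then $d(\z,\z^*)=|\log X|$ and $d(\Phi(\z),\z^*)=|\log(N/M)|$. The second distance divided by the first tends to $\mu(1)=\kappa(R)$ as $X\to1$.
\end{proof}

\begin{Thm}\label{thm:sharp}
Let $m,n\ge2$ and $\theta_0>9$. Let $\Omega$ be the set of positive tensors in $NBQ(m,n)$ with cross ratio $\theta_0$.
\begin{itemize}
\item[(i)] Some $\A\in\Omega$ has a positive M-eigenpair which is an attracting fixed point of $\Phi$ and whose M-eigenvalue is less than $\lmax(\A)$. In particular, its M$^+$-eigenvalue is not unique.
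\item[(ii)] Some $\A\in\Omega$ satisfies $\inf_{S_{++}}\hat u<\lmin(\A)$.
\item[(iii)] There is no family $(F_\iota)$ of continuous functions on $\Omega$ with $\lmin(\A)=\inf_\iota F_\iota(\A)$ for all $\A\in\Omega$.
\end{itemize}
\end{Thm}
\begin{proof}
We use $\C_{R,t}$ with $R=\sqrt{\theta_0}>3$. Then $\Psi(0)=0$, $\Psi(1)=1$, $\Psi'(1)=1-\kappa(R)<0$, and $\Psi(X)\to\infty$ as $X\to\infty$. So the maximum of $\Psi$ on $[0,1]$ is $t_0^2$ for some $t_0>1$, and it is attained at some $X_0\in(0,1)$. There is also $X_1>1$ with $\Psi(X_1)=t_0^2$.

The quartic $XM-t_0^2N$ has a positive leading coefficient and a negative constant term, so it has a negative root. Its remaining roots are therefore the double root $X_0$ and the simple root $X_1$. In particular, $\Psi''(X_0)<0$, and $\Psi<t_0^2$ on $(X_0,X_1)$.

The value of $f$ at the unit pair with coordinates $(X,X)$ is
\[
f_t(X)=\frac{M+XN}{(1+X^2/t^2)^2}.
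\]
Since $(M+XN)'=4N$, the derivative $f_t'(X)$ has the sign of $t^2-\Psi(X)$. Thus the M$^+$-eigenvalues of $\C_{R,t_0}$ are
\[
\lambda_0=f_{t_0}(X_0)<\lambda_1=f_{t_0}(X_1).
\]

For $t$ slightly below $t_0$, the equation $\Psi(X)=t^2$ has a solution slightly below $X_0$, at which $\Psi'>0$. There $0\le\mu<1$ by \eqref{mu}, so this fixed point is attracting. As $t\uparrow t_0$, its M-eigenvalue tends to $\lambda_0$, whereas $\lmax(\C_{R,t})\ge f_t(X_1)\to\lambda_1$. This proves (i).

For $t>t_0$, all positive solutions of $\Psi(X)=t^2$ exceed $1$. They stay bounded as $t\downarrow t_0$, so they tend to $X_1$. Hence
\[
\lim_{t\downarrow t_0}\lmin(\C_{R,t})=\lambda_1>\lambda_0=\lmin(\C_{R,t_0}).
\]
An infimum of continuous functions is upper semicontinuous, so (iii) follows. Finally, let $\z_0$ be the positive M-eigenpair of $\C_{R,t_0}$ for $\lambda_0$. The value $\hat u(\z_0)$, computed for $\C_{R,t}$, tends to $\lambda_0$ as $t\downarrow t_0$. This proves (ii).
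\end{proof}

\section{The Collatz Method}

The Collatz method of \cite{CQ25} generates $\z^{(k+1)}=\Phi(\z^{(k)})$ from $\z^{(0)}\in S_+$, and uses $v(\z^{(k)})$ and $u(\z^{(k)})$ as estimates of the eigenvalue. We consider the infinite sequence, without a stopping test.

\begin{Thm}\label{thm:conv}
Suppose that $\A\in NBQ(m,n)$ is positive and $\theta=\theta(\A)\le9$. Then for every $\z^{(0)}\in S_+$, the iterates converge to $\z^*$, and $v(\z^{(k)})$, $u(\z^{(k)})$ and $\hat u(\z^{(k)})$ converge to $\rho_M(\A)$. With $\kappa=\kappa(\sqrt\theta)$, we have for all $k\ge1$
\[
d(\z^{(k)},\z^*)\le\kappa^{k-1}\log\theta,\qquad
f(\z^{(k)})\le\rho_M(\A)\le\hat u(\z^{(k)})\le\theta^{2\kappa^{k-1}}f(\z^{(k)}).
\]
\end{Thm}
\begin{proof}
Since $\z^{(1)}\in\Phi(S_+)$, convergence of the iterates follows from the proof of Theorem \ref{thm:main}. The three estimates converge by continuity. Summing \eqref{cross} with product weights gives $g_i(\z)g_{i'}(\z')\le\theta g_{i'}(\z)g_i(\z')$ for $\z,\z'\in S_+$, and likewise for $\vh$. So $\Phi(S_+)$ has diameter at most $\log\theta$. By Theorem \ref{thm:BH}, both $d(\z^{(k)},\z^*)$ and $d(\z^{(k)},\z^{(k+1)})$ are at most $\kappa^{k-1}\log\theta$.

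On $S_{++}$, we have $f\ge\min_ig_i/x_i$ and $f\ge\min_jh_j/y_j$. Hence
\[
\hat u/f\le\exp\big(d_H(\vg,\x)+d_H(\vh,\y)\big)\le\exp\big(2d(\z,\Phi(\z))\big).
\]
Together with Theorem \ref{thm:main}, this gives the remaining inequalities.
\end{proof}

For $\theta<9$, the convergence is thus linear at a rate that does not depend on $m$ and $n$. By Theorem \ref{thm:sharp}(i), for each $\theta>9$ there is a tensor on which an open set of starting pairs leads to an M$^+$-eigenvalue below $\rho_M(\A)$.

In general, the method need not converge at all. Failures of power-type iterations are known for positive stochastic tensors; see \cite[Section 3.1]{FT19}. The next theorem shows that the symmetry of the biquadratic problem does not prevent them.

\begin{Thm}\label{thm:cycle}
Let $m,n\ge3$. There are a nonempty open set of positive tensors in $NBQ(m,n)$ and a nonempty open set of starting pairs in $S_{++}$ for which
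\[
\|\z^{(k+1)}-\z^{(k)}\|\ge1\quad\text{and}\quad u(\z^{(k)})\ge\tfrac32\,v(\z^{(k)})\qquad\text{for all }k\ge0 .
\]
\end{Thm}
\begin{proof}
Read the indices $1,2,3$ cyclically, and let $\A_0\in NBQ(m,n)$ have the form
\[
f=2\sum_{i=1}^3\big(x_ix_{i+1}y_i^2+x_i^2y_iy_{i+1}\big).
\]
Then $g_i=x_{i-1}y_{i-1}^2+x_{i+1}y_i^2+2x_iy_iy_{i+1}$ for $i\le3$, and the other entries of $\vg$ vanish. The formula for $\vh$ is the same with $\x$ and $\y$ exchanged. So $\Phi$ is defined and smooth near each $\z_i=(\e_i,\e_i)$, $i\le 3$, in the product of the unit spheres, and $\Phi(\z_i)=\z_{i+1}$. Its derivative at $\z_i$ sends a tangent vector $(\xi,\eta)$ to
\[
\big((\xi_{i+1}+2\eta_{i+1})\e_i,\ (\eta_{i+1}+2\xi_{i+1})\e_i\big).
\]
The derivative at $\z_{i+1}$ depends only on the coordinates with index $i+2\ne i$. Hence the derivative of $\Phi^3$ at $\z_1$ is zero.

Since $\|\z_{i+1}-\z_i\|=2$, a small closed ball $B$ about $\z_1$ in the product of the spheres has two properties: $\Phi^3$ maps $B$ into its interior, and $\|\Phi^{k+1}(\z)-\Phi^k(\z)\|>1$ for $\z\in B$ and $k=0,1,2$. By compactness, both properties persist for all tensors near $\A_0$, and these include an open set of positive tensors. For such a tensor and any $\z^{(0)}\in B\cap S_{++}$, the first inequality of the theorem holds for all $k$.

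On $S_{++}$, we have $v\le\|\vg\|\le u$, so $g_i/(\|\vg\|x_i)\in[v/u,u/v]$. The same holds for $\vh$. Thus $\|\Phi(\z)-\z\|\le\sqrt2\,(u/v-1)$, and the second inequality follows from the first.
\end{proof}

\section{Final Remarks}

We have corrected the min-max part of \eqref{CQ} for all irreducible tensors, and shown that $\theta\le9$ is the best condition in terms of the cross ratio for a two-sided Perron--Frobenius theorem. The condition is not necessary for an individual tensor. For instance, the Kronecker products in \cite[Theorem 4.7]{CQ25} have a unique M$^+$-eigenvalue, although they may have zero entries or a large cross ratio.

Lemma \ref{lem:binary} uses no symmetry. The proof of Theorem \ref{thm:BH} therefore also applies to the map $\x\mapsto\B\x^3$ of any positive tensor $\B\in\Re^{n\times n\times n\times n}$. It shows that $\B$ has exactly one nonnegative unit Z-eigenvector if $\theta(\B)\le9$.

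Two problems remain. One is to find the best Birkhoff--Hopf constant for tensors of higher order. The other is to find the exact uniqueness threshold in terms of the ratio of the largest entry to the smallest. Theorem \ref{thm:main} covers ratios up to $3$, but the tensors $\C_{R,t}$ do not show that this value is optimal.

\end{document}
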